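\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ip}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\adj}{adj}
\newcommand{\eps}{\varepsilon}

\title{The Optimal Acceleration Constant of\\ Stationary Two-Variable Splitting Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variable and operator splitting (VOS) schemes of Chen, Luo, and Wei solve $0\in\nabla F(x)+N(x)$, where $F$ is convex and $L$-smooth and $N$ is maximal and $\mu$-strongly monotone. They store two copies of the unknown, and their squared error decays with factor $1-(1+o(1))/\sqrt\kappa$ as $\kappa=L/\mu\to\infty$. We determine how far the constant $1$ can be raised. Consider all stationary schemes that store two copies, take one forward--backward step per iteration, and otherwise form affine combinations. In the worst case over problems and initial states, their best asymptotic factor is $1-(\sqrt{27/8}+o(1))/\sqrt\kappa$. The lower bound needs only $N=\mu I+K$ with $K$ skew-symmetric, in dimension four. It comes from slowly decaying spirals and from periodic orbits with two frequencies. A new over-relaxed VOS scheme attains it. We also prove that the constant $1$ is exact for the original schemes. The barrier disappears if $N-\mu I$ is a subdifferential or if a third copy is stored.
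\end{abstract}

\noindent\textbf{Key words.} Operator splitting, acceleration, lower bounds, monotone inclusions, skew-symmetric operators, Lyapunov function

\smallskip
\noindent\textbf{MSC codes.} 65K10, 90C25, 47H05

\section{Introduction}

For smooth strongly convex minimization, the best linear rate of first-order methods is known exactly~\cite{VFL,DT}, and it survives the addition of a proximal term~\cite{UTDT}. Saddle-point systems and convection--diffusion equations add a monotone term that has no potential. This paper shows that such a term lowers the best rate of two-variable momentum schemes, and computes the loss.

Let $V$ be a real Hilbert space and let $0<\mu\le L$. We study
\begin{equation}\label{eq:problem}
0\in\nabla F(x)+N(x),
\end{equation}
where $F$ is convex with $L$-Lipschitz gradient and $N$ is maximal monotone and $\mu$-strongly monotone. The solution $x^\star$ exists and is unique. Set $\kappa=L/\mu$. We call \eqref{eq:problem} a \emph{skew problem} if $N=\mu I+K$ with $K$ linear and skew-symmetric.

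Chen, Luo, and Wei~\cite{CLW} accelerate \eqref{eq:problem} by applying $\nabla F$ and $N$ to two different copies of the unknown. Their backward AOR-VOS scheme is
\begin{equation}\label{eq:aor}
\frac{y_{k+1}-y_k}{\alpha}\in-\frac1\mu\bigl(\nabla F(x_k)+N(y_{k+1})\bigr),
\qquad
\frac{x_{k+1}-x_k}{\alpha}=2y_{k+1}-y_k-x_{k+1}.
\end{equation}
Their EPC-VOS scheme evaluates the gradient at $(x_k+\alpha y_k)/(1+\alpha)$ and replaces $2y_{k+1}-y_k$ by $y_{k+1}$. Let $D_F$ be the Bregman divergence of $F$. For both schemes, every initial pair, and $0<\alpha\le\kappa^{-1/2}$, they prove \cite[Sections~6.1 and~6.2]{CLW}
\begin{equation}\label{eq:clw}
D_F(x_k,x^\star)+\frac\mu2\|y_k-x^\star\|^2=\mathcal O\bigl((1+\alpha)^{-k}\bigr).
\end{equation}
They list sharper parameters among the open questions. We ask for the best rate when \emph{every} coefficient of such a scheme is free.

\subsection{Main result and scope}

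\begin{definition}\label{def:scheme}
An \emph{$m$-variable scheme} $S$ updates $\bm z_k\in V^m$ by
\begin{equation}\label{eq:scheme}
x_k=\bm a^\intercal\bm z_k,\qquad
w_k=(I+hN)^{-1}\bigl(\bm b^\intercal\bm z_k-h\nabla F(x_k)\bigr),\qquad
\bm z_{k+1}=A\bm z_k+\bm c\,w_k.
\end{equation}
The coefficients $h>0$, $\bm a,\bm b,\bm c\in\mathbb R^m$, and $A\in\mathbb R^{m\times m}$ depend only on $\mu$ and $L$. They satisfy $\bm a^\intercal\bm1=\bm b^\intercal\bm1=1$ and $A\bm1+\bm c=\bm1$, so that $\bm z^\star=(x^\star,\dots,x^\star)$ is a fixed point.
\end{definition}

The case $m=2$ contains \eqref{eq:aor}, EPC-VOS, FISTA with constant momentum, and the relaxed inertial forward--backward method. The worst-case factor of $S$ is
\[
\rho(S)=\sup\ \limsup_{k\to\infty}\|\bm z_k-\bm z^\star\|^{2/k},
\]
where the supremum runs over all problems \eqref{eq:problem} and all initial states. Let $\rho_d(S)$ be the same supremum over skew problems on $\mathbb R^d$. Then $\rho_2\le\rho_4\le\rho$.

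\begin{theorem}[Optimal two-variable rate]\label{thm:main}\leavevmode
\begin{enumerate}
\item[\rm(i)] For every $c>\sqrt{27/8}$ there is $\kappa_0$ such that, for $\kappa\ge\kappa_0$, every two-variable scheme has $\rho_4(S)>1-c/\sqrt\kappa$.
\item[\rm(ii)] For every $\kappa\ge1$, the two-variable scheme \eqref{eq:new} has $\rho(S)\le1-\dfrac1{\sqrt{8\kappa/27}+4}$.
\end{enumerate}
Hence the infimum of $\rho(S)$ over two-variable schemes is $1-(\sqrt{27/8}+o(1))/\sqrt\kappa$.
\end{theorem}

The table lists what we prove about the best constant $c$ in a factor $1-(c+o(1))/\sqrt\kappa$.
\begin{center}
\begin{tabular}{lll}
\toprule
Schemes & Best constant & Proof\\
\midrule
AOR-VOS and EPC-VOS, $\alpha=\kappa^{-1/2}$ & $=1$ & Corollary~\ref{cor:vos}\\
AOR-VOS and EPC-VOS, any $\alpha$ & $\le2/\sqrt3\approx1.155$ & Corollary~\ref{cor:vos}\\
two variables, one equal to the last $w_k$ & $\le\sqrt{8/3}\approx1.633$ & Corollary~\ref{cor:vos}\\
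two variables & $=\sqrt{27/8}\approx1.837$ & Theorem~\ref{thm:main}\\
three or more variables & $=2$ & Section~\ref{sec:ext}\\
\bottomrule
\end{tabular}
\end{center}

Theorem~\ref{thm:main}(i) is a bound for the class in Definition~\ref{def:scheme}, not an oracle lower bound. It does not cover coefficients that vary with $k$, or stored gradients and dual variables. As in \eqref{eq:clw}, the initial state is arbitrary and $\|K\|$ is unrestricted.

\subsection{Main idea}

Take $L=1$. As $\kappa\to\infty$, an accelerated two-variable scheme acts on skew problems like
\[
\begin{aligned}
u_{k+1}&=u_k-\gamma\Bigl(\nabla F(x_k)+K\bigl(u_k+\varphi(u_{k+1}-u_k)\bigr)\Bigr),\\
x_{k+1}&=x_k+u_{k+1}+\vartheta(u_{k+1}-u_k),
\end{aligned}
\]
after $K$ and the second variable are rescaled. Only three numbers remain: a step $\gamma$, an extrapolation weight $\vartheta$, and an implicitness weight $\varphi$. Lemma~\ref{lem:limit} makes this precise. For \eqref{eq:aor} with $\alpha=\kappa^{-1/2}$, all three equal $1$.

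Three kinds of orbit restrict these numbers. A slow spiral gives $c^2\le2\gamma$. A polygon with many sides is a periodic orbit unless $\vartheta\ge\varphi$. Finally, if $\gamma>27/16$, a rotation by the angle $\arccos(-4/5)$ satisfies the convexity inequality from each iterate to its predecessor. It may violate the inequalities between other pairs, so it need not be an orbit for any convex $F$. We repair it by adding a large, slowly turning polygon in two more dimensions. The polygon costs little in the first inequality and supplies slack in all the others.

The obstruction just vanishes at $\gamma=27/16$ and $\vartheta=\varphi=2/3$. These values define the optimal scheme.

\subsection{Relation to existing approaches}

\emph{Optimal constants in minimization.} For $N=\mu I$, the triple momentum method~\cite{VFL} has $c=2$, and Drori and Taylor~\cite{DT} proved that no deterministic first-order method is faster. For composite minimization, $c=\sqrt2$ appears in~\cite{Ushiyama} and \cite[Remark~2.7]{CSR}. The Prox-TMM method of Upadhyaya, Berg Thomsen, Dieuleveut, and Taylor~\cite{UTDT} reaches $c=2$. These results are stated for subdifferentials. Lee, Ryu, and Yun~\cite{LRY} accelerate the sum of a gradient and an explicitly evaluated monotone operator; their rate depends on the Lipschitz constant of that operator.

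\emph{Cycles and spirals.} Goujaud, Taylor, and Dieuleveut~\cite{GTD} used cycles on roots of unity to show that the heavy-ball method does not accelerate. Pokutta and Stellato~\cite{PS} characterized the asymptotic factor of Nesterov's method through superpositions of spirals, and found the exact constant $4/3$. Pasechnyuk-Vilensky and Tak\'a\v c~\cite{PT} study wider families of heavy-ball discretizations. We take the use of rotating orbits from these works, which concern minimization, and convex interpolation from~\cite{THG}. The new steps are the use of $K$ to set the phase of each rotation, and the two-frequency orbit that excludes a whole class of splittings at the exact threshold.

\emph{Structured classes and Lyapunov estimates.} Lower bounds through characteristic polynomials appear in~\cite{ASS}, and limits on splittings with few stored vectors in~\cite{Ryu}. Our upper bound extends the shifted energy of~\cite{CLW} by one inequality, the monotonicity of $N$ between consecutive iterates. Inequalities of this kind are standard in~\cite{LRP}, and they enlarge the step range of the Chambolle--Pock method in~\cite{BUG}.

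Section~\ref{sec:convex} collects the convex analysis. Sections~\ref{sec:spectral} and~\ref{sec:lower} prove the lower bound, Section~\ref{sec:upper} gives the optimal scheme, and Section~\ref{sec:ext} shows that the assumptions of the lower bound are needed.

\section{Bounds and interpolation for convex functions}\label{sec:convex}

Scheme \eqref{eq:scheme} commutes with translations, and it does not change when a constant vector is moved from $\nabla F$ to $N$. In convergence proofs we therefore assume
\begin{equation}\label{eq:normal}
x^\star=0,\qquad F(0)=0,\qquad\nabla F(0)=0,\qquad0\in N(0).
\end{equation}
Recall that $D_F(y,x)\ge\frac1{2L}\|\nabla F(y)-\nabla F(x)\|^2$ \cite[Theorem~2.1.5]{Nesterov}. Let $g=\nabla F(x)$, $g'=\nabla F(x')$, and $\theta\in[0,1]$. The pair $(x,0)$ gives $F(x)\ge\frac1{2L}\|g\|^2$. The pairs $(x',x)$ and $(0,x)$, with weights $\theta$ and $1-\theta$, give
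\begin{equation}\label{eq:bregman}
F(x)-\theta F(x')\le\ip{g,x-\theta x'}-\frac\theta{2L}\|g-g'\|^2-\frac{1-\theta}{2L}\|g\|^2.
\end{equation}

For lower bounds we need a function with prescribed gradients along a rotating sequence.

\begin{lemma}\label{lem:interp}
Let $U$ be an orthogonal map of $\mathbb R^d$, let $0<r\le1$, and let $x,g\in\mathbb R^d$. Set $\Gamma_j=\ip{g,U^j(x-g)}$. Suppose that $\Gamma_0\ge0$ and, for some $\tau\in[0,1]$,
\begin{equation}\label{eq:interp}
\Gamma_j\le\Gamma_0\bigl(\tau r^j+(1-\tau)r^{-j}\bigr)\qquad\forall\,j\in\mathbb Z.
\end{equation}
Then some convex $1$-smooth $F$ satisfies $\nabla F(0)=0$ and $\nabla F(r^kU^kx)=r^kU^kg$ for all $k\ge0$.
\end{lemma}

\begin{proof}
Put $g_k=r^kU^kg$ and $p_k=r^kU^k(x-g)$. The function
\[
H(p)=\max\Bigl\{0,\ \sup_{l\ge0}\bigl(\ip{g_l,p}-(1-\tau)r^{2l}\Gamma_0\bigr)\Bigr\}
\]
is finite and convex, and $0\in\partial H(0)$. By \eqref{eq:interp},
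\[
\ip{g_l,p_k}-(1-\tau)r^{2l}\Gamma_0=r^{k+l}\Gamma_{k-l}-(1-\tau)r^{2l}\Gamma_0\le\tau r^{2k}\Gamma_0,
\]
with equality for $l=k$. Thus the $k$th affine piece is active at $p_k$, and $g_k\in\partial H(p_k)$. The Moreau envelope $F(y)=\min_p\{H(p)+\frac12\|y-p\|^2\}$ is convex and $1$-smooth. It satisfies $\nabla F(p+\xi)=\xi$ whenever $\xi\in\partial H(p)$.
\end{proof}

\section{Spectral description of two-variable schemes}\label{sec:spectral}

In this section and the next, $m=2$. After rescaling, $L=1$ and $\mu=\eps^2$ with $\eps=\kappa^{-1/2}$. We identify $\mathbb R^2$ with $\mathbb C$, with $\ip{u,v}=\Re(\bar uv)$. Multiplication by an imaginary number is then skew-symmetric.

\subsection{Three polynomials and three tests}

Set $G=A+\bm c\bm b^\intercal$, so that $G\bm1=\bm1$. With the residual $e_k\in\nabla F(x_k)+N(w_k)$, scheme \eqref{eq:scheme} reads
\begin{equation}\label{eq:linear}
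x_k=\bm a^\intercal\bm z_k,\qquad w_k=\bm b^\intercal\bm z_k-he_k,\qquad\bm z_{k+1}=G\bm z_k-h\bm c\,e_k.
\end{equation}
Let $\hat h=h/(1+\mu h)$ and $\Delta(\zeta)=\det(\zeta I-G)$. Define
\[
P(\zeta)=\det(\zeta I-A),\qquad
Q(\zeta)=\hat h\,\bm a^\intercal\adj(\zeta I-G)\bm c,\qquad
\chi=\frac{\Delta+\mu hP}{1+\mu h}.
\]
These polynomials are real, $P$ and $\chi$ are monic quadratics, and $\deg Q\le1$. The matrix determinant lemma gives $P=\Delta+\bm b^\intercal\adj(\zeta I-G)\bm c$. Since $(I-G)\bm1=0$, we have $\Delta(1)=0$, and the columns of $\adj(I-G)$ are multiples of $\bm1$. Hence
\begin{equation}\label{eq:consistency}
Q(1)=\hat hP(1),\qquad\chi(1)=\eps^2Q(1).
\end{equation}
For $\zeta\in\mathbb C$ and $\sigma\in\mathbb R$, set
\[
g(\zeta,\sigma)=-\chi(\zeta)-i\sigma P(\zeta),\qquad
W(\zeta,\sigma)=\overline{g(\zeta,\sigma)}\,\bigl(Q(\zeta)-g(\zeta,\sigma)\bigr).
\]

\begin{lemma}\label{lem:tests}
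Let $S$ be a two-variable scheme.
\begin{enumerate}
\item[\rm(a)] For $\lambda\in[0,1]$ and $\sigma\in\mathbb R$, every root $\zeta$ of $\chi+\lambda Q+i\sigma P$ satisfies $|\zeta|^2\le\rho_2(S)$.
\item[\rm(b)] Let $\delta,\omega>0$ and $W=W(e^{\delta(-1+i\omega)},\sigma)$. If $\omega(1+\omega^2)|\Im W|<\Re W$, then $\rho_2(S)\ge e^{-2\delta}$.
\item[\rm(c)] For $1\le l\le J$, let $\zeta_l\ne1$ be an $n$th root of unity, $\sigma_l\in\mathbb R$, and $t_l>0$. Suppose that
\begin{equation}\label{eq:cycle}
\sum_{l=1}^Jt_l\Re\bigl[W(\zeta_l,\sigma_l)(1-\zeta_l^{-j})\bigr]>0,\qquad1\le j\le n-1.
\end{equation}
Then $S$ has a nonconstant periodic orbit for a skew problem on $\mathbb R^{2J}$, so $\rho_{2J}(S)\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take $F(x)=\frac\lambda2|x|^2$ and $N(w)=\nu w$ with $\nu=\mu+i\sigma/\hat h$. The iteration matrix is $G-h\bm c(\lambda\bm a+\nu\bm b)^\intercal/(1+h\nu)$. By the determinant lemma, its characteristic polynomial is $(\chi+\lambda Q+i\sigma P)/(1+i\sigma)$. Start from an eigenvector.

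For (b) and (c), observe that
\[
\bm z_k=\hat h\zeta^k\adj(\zeta I-G)\bm c,\qquad
x_k=\zeta^kQ(\zeta),\qquad
w_k=\hat h\zeta^kP(\zeta),\qquad
e_k=-\frac{\zeta^k\Delta(\zeta)}{1+\mu h}
\]
solve \eqref{eq:linear}, and that $e_k-\nu w_k=\zeta^kg(\zeta,\sigma)$. Take $J$ such solutions with $|\zeta_l|=r$, multiply them by $\sqrt{t_l}$, and use them as the coordinates of a sequence in $\mathbb C^J$. Let $N$ multiply the $l$th coordinate by $\mu+i\sigma_l/\hat h$. The sequence is an orbit of $S$ if $\nabla F(x_k)=e_k-N(w_k)$ for all $k\ge0$. This is the setting of Lemma~\ref{lem:interp}, with $U=\operatorname{diag}(\zeta_l/r)$ and
\[
\Gamma_j=\sum_lt_l\Re\bigl[W(\zeta_l,\sigma_l)(\zeta_l/r)^j\bigr].
\]
If $\Gamma_0>0$ and \eqref{eq:interp} holds, then $x^\star=0$ and $\|x_k\|=r^k\|x_0\|>0$. Hence $\rho_{2J}(S)\ge r^2$.

In case (c), $r=1$ and $\Gamma_j$ has period $n$, so \eqref{eq:cycle} implies \eqref{eq:interp}. The sum of the left sides of \eqref{eq:cycle} is $n\Gamma_0$, so $\Gamma_0>0$.

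In case (b), $r=e^{-\delta}$ and $\Gamma_0=\Re W>0$. Put $b=-\omega\Im W/\Re W$, so that $|b|(1+\omega^2)<1$. With $\tau=(1-b)/2$ and $s=j\delta$, condition \eqref{eq:interp} becomes
\[
\cos\omega s+b\,\frac{\sin\omega s}\omega\le\cosh s+b\sinh s.
\]
It holds because $|s|^3/6\le|\sinh s-s|\le\cosh s-1$ gives
\[
\Bigl|\sinh s-\frac{\sin\omega s}\omega\Bigr|\le|\sinh s-s|+\frac{\omega^2|s|^3}6\le(1+\omega^2)(\cosh s-1).\qedhere
\]
\end{proof}

\subsection{The limit of accelerated schemes}

Fix $c>0$. Consider a sequence $\eps\to0$ and corresponding two-variable schemes with
\begin{equation}\label{eq:fast}
\rho_2(S)\le1-c\eps.
\end{equation}
We omit the index of the sequence and pass to subsequences freely.

\begin{lemma}\label{lem:limit}
Assume \eqref{eq:fast}. Along a subsequence, $(\chi,Q,P)$ converges to
\begin{equation}\label{eq:limit}
\chi_0=(\zeta-1)^2,\qquad
Q_0=\gamma\bigl(\zeta+\vartheta(\zeta-1)\bigr),\qquad
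P_0=(\zeta-1)(\zeta-1+1/\varphi),
\end{equation}
where
\begin{equation}\label{eq:range}
\gamma>0,\qquad\varphi\ge\tfrac12,\qquad\gamma(1+2\vartheta)\le4,\qquad\eta:=\vartheta-\varphi\ge-\tfrac12.
\end{equation}
Moreover, the roots of $\chi$ are $1+\mathcal O(\eps)$, the roots of $P$ have modulus at most $1-c\eps/2$, and
\begin{equation}\label{eq:positive}
\Re\frac{\chi(\zeta)+\lambda Q(\zeta)}{P(\zeta)}>0\qquad\text{for }|\zeta|>1-c\eps/2,\quad\lambda\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tests}(a), the roots of $\chi+\lambda Q+i\sigma P$ lie in the disk $|\zeta|\le1-c\eps/2$. Letting $\sigma\to\infty$ shows the same for $P$. Outside this disk, $(\chi+\lambda Q)/P$ avoids the imaginary axis, and it tends to $1$ at infinity. This proves \eqref{eq:positive}.

The monic polynomials $\chi$, $\chi+Q$, and $P$ have bounded roots, so they converge along a subsequence. The roots $\zeta_1,\zeta_2$ of $\chi$ satisfy $|1-\zeta_l|\ge c\eps/2$. By \eqref{eq:consistency}, also $|1-\zeta_1||1-\zeta_2|=\chi(1)=\eps^2Q(1)$. Hence $\zeta_l=1+\mathcal O(\eps)$ and $\gamma:=Q_0(1)\ge c^2/4$. This gives the stated forms of $\chi_0$ and $Q_0$.

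By \eqref{eq:positive}, $\chi_0/P_0$ and $(\chi_0+Q_0)/P_0$ have nonnegative real parts for $|\zeta|>1$. Neither can have a multiple zero or pole at $1$, since its argument would then vary by more than $\pi$ on a small exterior arc around $1$. The first function forces $P_0(1)=0$, and the second forces this root to be simple. The other root of $P_0$ lies in $[-1,1)$, which gives $\varphi\ge\frac12$.

The roots of $\chi_0+Q_0$ lie in the closed unit disk, so $4-\gamma(1+2\vartheta)=(\chi_0+Q_0)(-1)\ge0$. Finally, for $\zeta=e^{i\omega}$ and $\omega\downarrow0$,
\begin{equation}\label{eq:expand}
\frac{\chi_0}{P_0}=i\varphi\omega+\mathcal O(\omega^2),\qquad
\frac{Q_0}{P_0}=\gamma\varphi\Bigl(\frac1{i\omega}+\frac12+\eta\Bigr)+\mathcal O(\omega).
\end{equation}
The sum has nonnegative real part by continuity, so $\eta\ge-\frac12$.
\end{proof}

\section{The lower bound}\label{sec:lower}

We first show that a large constant $c$ requires a large step $\gamma$. We then show that a large step creates periodic orbits.

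\subsection{Slow spirals}

\begin{proposition}\label{prop:slow}
In the setting of Lemma~\ref{lem:limit}, along a further subsequence, the root of $P$ that tends to $1$ equals $1-(\ell+o(1))\eps$, where
\[
c\le\ell\le2\gamma/c.
\]
\end{proposition}

\begin{proof}
The roots of $P_0$ are real and distinct, so those of $P$ are real for small $\eps$. Write them as $1-\ell_\eps\eps$ and $1-1/\varphi+o(1)$. Also write $\chi(1+\eps s)=\eps^2(s^2+\beta_\eps s+Q(1))$, where $\beta_\eps$ is bounded. We may assume $\beta_\eps\to\beta$ and $\ell_\eps\to\ell\in[c/2,\infty]$. Taking $\lambda=0$ and $\zeta=1+\eps s$ in \eqref{eq:positive} gives, in the limit,
\[
\Re\frac{s^2+\beta s+\gamma}{1+s/\ell}\ge0\qquad\text{for }\Re s>-c/2.
\]
Large imaginary $s$ excludes $\ell=\infty$. The quotient is then $\ell(s+\beta-\ell)+\mathcal O(1/|s|)$, so letting $\Im s\to\infty$ gives $\beta\ge\ell+c/2$. Letting $s\downarrow-c/2$ along the real axis gives $\gamma\ge\beta c/2-c^2/4\ge\ell c/2$.

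Suppose that $\ell<c$, and set $b=2\ell/c-1\in[0,1)$. Choose $\omega>0$ with $b(1+\omega^2)<1$. For $t>0$, take
\[
\zeta=e^{\frac{c\eps}2(-1+i\omega)},\qquad\sigma=\frac{2\varphi t}{c\eps}.
\]
Then $\chi(\zeta)\to0$, $Q(\zeta)\to\gamma$, and $\sigma P(\zeta)\to t(b+i\omega)$. Therefore
\[
g(\zeta,\sigma)\to t(\omega-ib),\qquad W(\zeta,\sigma)\to t\gamma(\omega+ib)-t^2(\omega^2+b^2).
\]
For a fixed small $t$, the limit satisfies the strict inequality in Lemma~\ref{lem:tests}(b). Hence $\rho_2(S)\ge e^{-c\eps}>1-c\eps$ for small $\eps$, which contradicts \eqref{eq:fast}.
\end{proof}

\subsection{Periodic orbits}

\begin{proposition}\label{prop:cycle}
Consider a sequence of two-variable schemes whose polynomials converge to \eqref{eq:limit}, with parameters as in \eqref{eq:range}. If $\eta<0$, then all but finitely many of the schemes have a nonconstant periodic orbit for a skew problem on $\mathbb R^2$. If $\eta\ge0$ and $\gamma>27/16$, the same holds on $\mathbb R^4$.
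\end{proposition}

\begin{proof}
Condition \eqref{eq:cycle} consists of finitely many strict inequalities. It therefore suffices to verify it for the function $W_0$ built from $(\chi_0,Q_0,P_0)$.

\emph{Step 1: the slow polygon.} Let $\omega=2\pi/n$, $\zeta_1=e^{i\omega}$, and $\sigma_1=1$. For large $n$, $W_0(\zeta_1,1)$ is a positive multiple of
\[
-\frac{Q_0/P_0}{i+\chi_0/P_0}-1.
\]
By \eqref{eq:expand}, this number has real part $\gamma\varphi/\omega+\mathcal O(1)$ and imaginary part $\gamma\varphi(\frac12+\eta)+\mathcal O(\omega)$. Its argument is thus $\phi_n\omega$ with $\phi_n\to\frac12+\eta$. Choose $t_1$ so that $t_1|W_0(\zeta_1,1)|=2/(3\omega^2)$. The contribution to \eqref{eq:cycle} is
\[
I_j=\frac2{3\omega^2}\bigl(\cos\phi_n\omega-\cos(j-\phi_n)\omega\bigr).
\]
In both cases of the proposition $\eta<\frac12$; see \eqref{eq:box} below. For large $n$ and $2\le j\le n-1$, the angle $(j-\phi_n)\omega$ therefore lies in $(0,2\pi)$. So $I_j$ is smallest at $j=2$ or $j=n-1$. As $n\to\infty$,
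\begin{equation}\label{eq:polygon}
I_1\to-\tfrac23\eta,\qquad\min_{2\le j\le n-1}I_j\to\tfrac23\min\{1-2\eta,\,1+\eta\}.
\end{equation}
If $-\frac12\le\eta<0$, both limits are positive, and \eqref{eq:cycle} holds with $J=1$ for large $n$.

\emph{Step 2: the fast rotation.} Now let $\eta\ge0$ and $\gamma>27/16$. By \eqref{eq:range},
\begin{equation}\label{eq:box}
\tfrac12\le\varphi\le\vartheta<\tfrac{37}{54},\qquad0\le\eta<\tfrac5{27},\qquad s:=6\varphi-3\in\bigl[0,\tfrac{10}9\bigr).
\end{equation}
Take $\zeta_*=(-4+3i)/5$, for which $1/(\zeta_*-1)=-(3+i)/6$ and $1-\zeta_*^{-1}=(9+3i)/5$. At $\zeta_*$ we have $P_0/\chi_0=(s-i)/(6\varphi)$. Choose $\sigma_2=-\frac34\varphi(4-3s)$ and $t_2=|\chi_0(\zeta_*)|^{-2}$. Then $Z:=t_2W_0(\zeta_*,\sigma_2)=\bar g(x-g)$, where
\[
x=-\frac{Q_0}{\chi_0}=\gamma\Bigl(\frac5{18}+\vartheta\,\frac{3+i}6\Bigr),\qquad
g=1+i\sigma_2\frac{P_0}{\chi_0}=\frac{4+3s-is(4-3s)}8.
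\]
Substituting $\vartheta=(s+3)/6+\eta$ gives
\[
(1-\zeta_*^{-1})x=\gamma\Bigl(\frac{27+4s+i(14+3s)}{30}+\eta\,\frac{4+3i}5\Bigr),
\]
and hence
\[
\Re\bigl[Z(1-\zeta_*^{-1})\bigr]
=\gamma\,\frac{108+41s+42s^2+9s^3}{240}+\gamma\eta\,\frac{16+9s^2}{40}
-\frac9{320}\bigl(16+24s+25s^2-24s^3+9s^4\bigr).
\]
The right side is strictly increasing in $\gamma$. Its value at $\gamma=27/16$ yields
\begin{equation}\label{eq:key}
\Re\bigl[Z(1-\zeta_*^{-1})\bigr]>\frac9{1280}(1-s)^2(44+33s-36s^2)+\frac{27}{40}\eta\ge\frac23\eta,
\end{equation}
because $44+33s-36s^2>0$ on $[0,\frac{10}9]$.

Next we bound the loss at the other indices. We have $0<\Re g<1$ and $0\le-\Im g\le\frac16$. From $\gamma(1+2\vartheta)\le4$ and $\gamma>27/16$ we get $0<\Re x\le\frac{10}9$ and $0<\Im x<\frac15$. Thus
\[
0<\Im Z=\Re g\,\Im x-\Im g\,\Re x<\tfrac25.
\]
The left side of \eqref{eq:key} equals $\frac95\Re Z-\frac35\Im Z$, so $\Re Z>0$. Consequently
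\begin{equation}\label{eq:loss}
|Z|-\Re Z\le\Im Z<\tfrac25.
\end{equation}

\emph{Step 3: superposition.} Let $\zeta_2$ be an $n$th root of unity nearest to $\zeta_*$. Then $Z_n:=t_2W_0(\zeta_2,\sigma_2)\to Z$. For $j=1$, the left side of \eqref{eq:cycle} has a positive limit by \eqref{eq:polygon} and \eqref{eq:key}. For $2\le j\le n-1$, it is at least $\min_{2\le j\le n-1}I_j-(|Z_n|-\Re Z_n)$. By \eqref{eq:polygon}, \eqref{eq:box}, and \eqref{eq:loss}, the limit of this bound exceeds $\frac{34}{81}-\frac25>0$. Hence \eqref{eq:cycle} holds with $J=2$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
If the claim fails, there are schemes with $\rho_2(S)\le\rho_4(S)\le1-c\eps$ along a sequence $\eps\to0$. Apply Lemma~\ref{lem:limit}. Since $\rho_4(S)<1$, Proposition~\ref{prop:cycle} gives $\gamma\le27/16$. Proposition~\ref{prop:slow} then gives $c^2\le2\gamma\le27/8$, a contradiction.
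\end{proof}

\subsection{Examples}

If one stored variable is the last resolvent output, then $A$ has a zero row. Such schemes meet a lower barrier, already in the plane.

\begin{corollary}\label{cor:vos}
Suppose that \eqref{eq:fast} holds along a sequence $\eps\to0$.
\begin{enumerate}
\item[\rm(a)] If $\det A=0$ for each scheme, then $c\le\sqrt{8/3}$.
\item[\rm(b)] If each scheme is \eqref{eq:aor} or EPC-VOS, with any step $\alpha>0$, then $c\le2/\sqrt3$.
\end{enumerate}
Moreover, for \eqref{eq:aor} and EPC-VOS with $\alpha=\kappa^{-1/2}$, both $\rho_2$ and $\rho$ equal $1-(1+o(1))/\sqrt\kappa$.
\end{corollary}

\begin{proof}
If $\det A=0$, then $P(0)=0$ and $\varphi=1$. Proposition~\ref{prop:cycle} forces $\vartheta\ge1$, so $\gamma\le4/3$ by \eqref{eq:range}. Proposition~\ref{prop:slow} gives (a).

Both VOS schemes have $h=\alpha/\mu$ and $P=\zeta(\zeta-\frac1{1+\alpha})$. Thus $\ell=\lim\alpha\sqrt\kappa/(1+\alpha)$, and \eqref{eq:consistency} gives $\gamma=\ell^2$. Hence $c\le\ell\le2/\sqrt3$. If $\alpha=\kappa^{-1/2}$, then $\ell=1$, so \eqref{eq:fast} cannot hold along any sequence with $c>1$. Conversely, \eqref{eq:clw} and the $x$-update give $\rho\le1/(1+\alpha)$.
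\end{proof}

\begin{remark}
The condition $\vartheta\ge1$ shows that, to leading order, the extrapolation $2y_{k+1}-y_k$ in \eqref{eq:aor} cannot be weakened. For linear $N$, an orbit of \eqref{eq:aor} gives the orbit $(x_k,2y_{k+1}-y_k)$ of the forward AOR-VOS scheme of~\cite{CLW}. The lower bounds for \eqref{eq:aor} therefore hold for that scheme too.
\end{remark}

\section{An optimal two-variable scheme}\label{sec:upper}

The middle expression in \eqref{eq:key} vanishes only for $s=1$ and $\eta=0$, that is, for $\vartheta=\varphi=2/3$. This suggests over-relaxing the implicit step by $3/2$:
\begin{equation}\label{eq:new}
\left\{
\begin{aligned}
w_k&=\Bigl(I+\frac\alpha\mu N\Bigr)^{-1}\Bigl(y_k-\frac\alpha\mu\nabla F(x_k)\Bigr),\\
y_{k+1}&=y_k+\tfrac32(w_k-y_k),\\
x_{k+1}&=\theta x_k+(1-\theta)\bigl(y_{k+1}+\theta(w_k-y_k)\bigr),
\end{aligned}
\right.
\end{equation}
with
\[
\alpha=\frac1{\sqrt{8\kappa/3}+10},\qquad
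\theta=\frac{1-\alpha}{1+2\alpha}=1-\frac1{\sqrt{8\kappa/27}+4}.
\]
The storage and the cost per step are those of \eqref{eq:aor}. Set
\[
\delta=1-\theta=\frac{3\alpha}{1+2\alpha},\qquad
B=\frac{\delta\mu}\alpha,\qquad
t=\frac{8L\delta^2}{9B}=\frac{(1-10\alpha)^2}{1+2\alpha}<1.
\]
With $g_k=\nabla F(x_k)-\nabla F(x^\star)$ and $v_k=w_k-y_k$, define
\[
\mathcal E_k=D_F(x_k,x^\star)+\mu\|y_{k+1}-x^\star\|^2+\delta\ip{g_k,v_k}+\frac{B(5-t)}6\|v_k\|^2.
\]

\begin{theorem}[Convergence of the over-relaxed scheme]\label{thm:upper}
Let $\kappa\ge1$. For every problem \eqref{eq:problem} and every initial pair, scheme \eqref{eq:new} satisfies
\[
\frac5{32}D_F(x_k,x^\star)+\mu\|y_{k+1}-x^\star\|^2\le\mathcal E_k\le\theta^k\mathcal E_0,\qquad k\ge0.
\]
\end{theorem}

\begin{proof}
Assume \eqref{eq:normal}. Young's inequality and $\|g_k\|^2\le2LF(x_k)$ give
\[
\delta|\ip{g_k,v_k}|\le\frac{27}{64L}\|g_k\|^2+\frac{16L\delta^2}{27}\|v_k\|^2\le\frac{27}{32}F(x_k)+\frac{2tB}3\|v_k\|^2.
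\]
Since $4t\le5-t$, the first inequality follows.

Fix $k\ge1$, and write $v=v_k$, $v'=v_{k-1}$, and $d=g_k-g_{k-1}$. By \eqref{eq:bregman} and the $x$-update,
\begin{equation}\label{eq:E1}
F(x_k)-\theta F(x_{k-1})-\delta\ip{g_k,y_k+\theta v'}+\frac\theta{2L}\|d\|^2\le0.
\end{equation}
The resolvent step says that $n_k:=-g_k-\frac\mu\alpha v\in N(w_k)$. Since $w_k=\frac23y_{k+1}+\frac13y_k$,
\[
\ip{v,w_k}=\tfrac13\bigl(\|y_{k+1}\|^2-\|y_k\|^2\bigr)+\tfrac14\|v\|^2,\qquad
\|w_k\|^2=\tfrac23\|y_{k+1}\|^2+\tfrac13\|y_k\|^2-\tfrac12\|v\|^2.
\]
Multiplying $\mu\|w_k\|^2-\ip{n_k,w_k}\le0$ by $\delta$ therefore gives
\begin{equation}\label{eq:E2}
\delta\ip{g_k,y_k+v}+\mu\|y_{k+1}\|^2-\theta\mu\|y_k\|^2+\frac B4(1-2\alpha)\|v\|^2\le0.
\end{equation}
Next, $w_k-w_{k-1}=v+\frac12v'$. Multiplying $\ip{n_k-n_{k-1},w_k-w_{k-1}}\ge0$ by $-\delta$ gives
\begin{equation}\label{eq:E3}
\delta\ip{d,v+\tfrac12v'}+\frac B4\bigl(3\|v\|^2-3\|v'\|^2+\|v-v'\|^2\bigr)\le0.
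\end{equation}

Add \eqref{eq:E1}, \eqref{eq:E2}, and $\frac{10}9\theta$ times \eqref{eq:E3}. The terms $\ip{g_k,y_k}$ cancel. After writing $\ip{g_k,v'}=\ip{g_{k-1},v'}+\ip{d,v'}$, the terms containing $d$ are $\theta$ times
\[
\begin{aligned}
\frac1{2L}\|d\|^2+\frac{2\delta}3\ip{d,\tfrac53v-\tfrac23v'}
&\ge-\frac{2L\delta^2}9\|\tfrac53v-\tfrac23v'\|^2\\
&=-\frac{tB}4\Bigl(\tfrac53\|v\|^2-\tfrac23\|v'\|^2+\tfrac{10}9\|v-v'\|^2\Bigr).
\end{aligned}
\]
Collecting terms, we obtain
\[
\mathcal E_k-\theta\mathcal E_{k-1}\le
-\frac B4\cdot\frac{1-10\alpha-4\alpha^2-(1-3\alpha)t}{1+2\alpha}\|v\|^2
-\frac{5B}{18}\theta(1-t)\|v-v'\|^2.
\]
Finally, $1-10\alpha=\alpha\sqrt{8\kappa/3}\ge\alpha$, so
\[
(1-3\alpha)t\le(1-10\alpha)^2\le1-10\alpha-10\alpha^2.
\]
Hence $\mathcal E_k\le\theta\mathcal E_{k-1}$.
\end{proof}

Thus $y_k-x^\star$ and $v_k$ are $\mathcal O(\theta^{k/2})$. Since $\theta<\theta^{1/2}$, the $x$-update gives the same bound for $x_k-x^\star$. Therefore $\rho(S)\le\theta$, which proves Theorem~\ref{thm:main}(ii).

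\section{Extensions}\label{sec:ext}

We now check that the lower bound needs both the skew-symmetric term and the limit of two variables. Set
\[
r=1-\sqrt{\frac\mu{L+\mu}},\qquad\beta=\frac{r^2}{2+r-r^2}.
\]
For $b\in\{0,\beta\}$ and $h=(1-r)/(\mu(r+b))$, consider
\begin{equation}\label{eq:three}
\left\{
\begin{aligned}
w_k&=(I+hN)^{-1}\Bigl(\frac{ry_k+bw_{k-1}}{r+b}-h\nabla F(x_k)\Bigr),\\
y_{k+1}&=w_k+b(w_k-w_{k-1}),\\
x_{k+1}&=r^2x_k+(1-r^2)\bigl(y_{k+1}+\beta(y_{k+1}-y_k)\bigr).
\end{aligned}
\right.
\end{equation}
For $b=0$ this is a two-variable scheme, the triple momentum method with a resolvent. For $b=\beta$ it also stores $w_{k-1}$. The rate in case (a) below is the composite rate of~\cite{UTDT}. We include it because one calculation covers both cases.

\begin{proposition}\label{prop:three}
The squared errors of \eqref{eq:three} are $\mathcal O(r^{2k})$ in each of the following cases:
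{\rm(a)} $b=0$ and $N=\mu I+\partial\psi$ with $\psi$ proper, closed, and convex;
{\rm(b)} $b=\beta$ and $N$ is as in \eqref{eq:problem}.
\end{proposition}

\begin{proof}
Assume \eqref{eq:normal} and scale so that $L+\mu=1$. Then $\mu=(1-r)^2$ and $L=r(2-r)$. Let $g_k=\nabla F(x_k)$ and $u_k=(1-r)y_k$, and let $s_k\in N(w_k)-\mu w_k$ be the element selected by the resolvent. For $k\ge1$, the scheme gives
\[
g_k+s_k=ru_k-u_{k+1},\qquad L(x_k-r^2x_{k-1})=2ru_k-r^2(g_{k-1}+s_{k-1}).
\]
Put $H_k=LF(x_k)-\frac12\|g_k\|^2\ge0$. By \eqref{eq:bregman} with $\theta=r^2$,
\[
\begin{aligned}
H_k-r^2H_{k-1}&\le\ip{g_k,2ru_k-g_k-r^2s_{k-1}}\\
&=r^2\|u_k\|^2-\|u_{k+1}+s_k\|^2-r^2\ip{ru_k-u_{k+1}-s_k,s_{k-1}}.
\end{aligned}
\]
Define $R_k=H_k+\|u_{k+1}\|^2-r\ip{s_k,u_{k+1}}+\frac12\|s_k\|^2\ge\frac12\|u_{k+1}\|^2$. Using $2r^2\ip{s_k,s_{k-1}}\le\|s_k\|^2+r^2\|s_{k-1}\|^2$, we get
\[
R_k-r^2R_{k-1}\le-(1-r)T_k,\qquad T_k:=\ip{(2+r)s_k-r^2s_{k-1},y_{k+1}}.
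\]
In case (a), normalize $\psi(0)=0$, so that $\psi\ge0$, and set $m_k=\psi^*(s_k)\ge0$. The Fenchel--Young inequality gives $T_k\ge m_k-r^2m_{k-1}$. In case (b), set $m_k=\ip{s_k,w_k}\ge0$. Monotonicity gives
\[
T_k=(2+r)m_k-r^2m_{k-1}+(2+r)\beta\ip{s_k-s_{k-1},w_k-w_{k-1}}\ge m_k-r^2m_{k-1}.
\]
In both cases $R_k+(1-r)m_k$ contracts by $r^2$, so $y_k=\mathcal O(r^k)$. The recursions for $w_k$ and $x_k$ are driven by $y_k$ and have factors $b/(1+b)<r$ and $r^2<r$. Hence both are $\mathcal O(r^k)$.
\end{proof}

\begin{remark}[Optimality]
Drori and Taylor~\cite[Corollary~3]{DT} prove the following. For each deterministic first-order method with $k$ oracle calls, there are a $\mu$-strongly convex, $(L+\mu)$-smooth function $f$ and a starting point within distance $1$ of its minimizer for which the final error is at least $Cr^k$. Here $C>0$ does not depend on $k$. Apply this to a scheme \eqref{eq:scheme} with $F=f-\frac\mu2\|\cdot\|^2$ and $N=\mu I$. Move each minimizer to $0$, shrink the $k$th example by $1/k$, and take the Hilbert direct sum. This gives $\rho(S)\ge r^2$ for every $m$. Hence the best constant for $m\ge3$ is $2$.
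\end{remark}

\begin{remark}[Triple momentum with a skew-symmetric term]
For $b=0$, in the normalization of Section~\ref{sec:spectral},
\[
\chi=(\zeta-r)(\zeta-r^2),\qquad Q=r\bigl((2+r)\zeta-r^2\bigr),\qquad P=\zeta(\zeta-r^2).
\]
The limit has $\gamma=2$, $\vartheta=\frac12$, and $\varphi=1$, so \eqref{eq:range} holds with $\eta=-\frac12$. By Proposition~\ref{prop:cycle}, this scheme has a nonconstant periodic orbit for a planar skew problem whenever $\kappa$ is large. It is optimal for subdifferentials, yet it can fail to converge for $N=\mu I+K$.
\end{remark}

\section{Conclusion}

The rate proved in~\cite{CLW} is asymptotically exact for the schemes proposed there. Within stationary two-variable splitting, its constant can be raised from $1$ to $\sqrt{27/8}$ and no further. Reaching this value requires relaxing the resolvent output. The obstruction already appears for skew problems in four dimensions.

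We have determined the optimum only to leading order in $\kappa^{-1/2}$. Its exact value for a given $\kappa$ remains open, as does the best constant for two-variable schemes whose coefficients vary with the iteration.

\end{document}
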